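# Graph Cuts Can Take Exponentially Long to Reach a Local Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha$-expansion algorithm is a standard method for MAP inference in structured prediction, and its guarantees describe the local optimum at which it stops. Does it get there in polynomial time?

We show that it need not. For the Potts model with three labels and equal edge weights on a grid of $N$ pixels, it can require $2^{\Omega(N)}$ moves, whatever the order of the labels. On weighted planar graphs, the running time can be superpolynomial from almost every initial labeling, and the smoothed running time is also superpolynomial. The companion $\alpha\beta$-swap algorithm is exponential as well, and finding a local optimum of either algorithm is PLS-complete.

## 1 Introduction

Many structured predictors output a labeling that minimizes an energy. In image segmentation, for instance, each pixel pays for its own label, and neighboring pixels pay for disagreeing. This is the *Potts model*, and minimizing its energy is NP-hard with three labels (Dahlhaus et al., 1994). The $\alpha$-expansion algorithm of Boykov et al. (2001) instead searches for a local optimum by:

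1. choosing a label $\alpha$;
2. finding, with one minimum cut, the best set of variables to relabel $\alpha$;
3. repeating until no label gives an improvement.

Much is known about the result. It is within a factor of two of the optimum (Boykov et al., 2001), it is exact on stable instances (Lang et al., 2018), and it is always optimal for a related instance (Lang et al., 2021).

Less is known about the running time. With integer coefficients every improvement gains at least one, so the number of moves is polynomial in their *magnitude*. Accepting only large improvements gives polynomial time (see e.g. Gupta & Tardos, 2000), but may stop short of a local optimum. For the algorithm itself, we know of neither a polynomial upper bound nor a superpolynomial lower bound. This leaves a basic question: *is $\alpha$-expansion a polynomial-time algorithm?*

We answer it negatively in Section 3, using an idea from learning to search. Chang et al. (2015) showed that local optimality is hard to attain there by letting the cost decrease along a snake-in-the-box, a long path without shortcuts, and making it maximal elsewhere. Related paths appear in Horn et al. (1994) and, for fictitious play, in Anagnostides et al. (2026). The cost used by Chang et al. is an exponentially large table, and their moves change one decision. We build such a corridor from linearly many attractive pairwise terms, and it confines moves that change arbitrarily many variables.

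For moves that change one variable, exponential paths are known for Max-Cut and other constraint problems (Schäffer & Yannakakis, 1991; Kaznatcheev et al., 2020; Michel & Scott, 2023; Heimann et al., 2026). PLS-completeness is known for labeling problems with non-uniform metrics (Lolakapuri et al., 2019). A long path of single changes does not by itself slow down expansions, which may jump along it.

In Section 4 we show that random noise does not restore polynomial time. This separates $\alpha$-expansion from $k$-means, which is exponential in the worst case (Vattani, 2011) but polynomial after perturbation (Arthur et al., 2011).

The main new ingredient is the one-way ring of Section 3.1. Two secondary arguments adapt ideas of Michel & Scott (2023): the recursive gadget in our swap bound, and the use of the initial state to assemble precise weights from noisy ones.

## 2 Move-Making Inference

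A *Potts model* consists of a graph on $N$ variables, unary costs $\theta_v$ and edge weights $w_{uv}\ge0$. The energy of a labeling $x$ is

$$E(x)=\sum_v\theta_v(x_v)+\sum_{uv}w_{uv}[x_u\ne x_v],$$

where brackets denote an indicator. Our labels are always $\mathbb Z_3$. We allow negative unary costs, since adding a constant to $\theta_v$ changes no comparison.

**Definition 1.** A labeling $x'$ is one *move* from $x$ if there is a map $\phi$ on labels with $x'_v\in\{x_v,\phi(x_v)\}$ for every $v$. The move is an *$\alpha$-expansion* if $\phi\equiv\alpha$. It is an *$\alpha\beta$-swap* if $\phi$ exchanges $\alpha$ and $\beta$ and fixes the third label. A *local optimum* is a labeling that no expansion improves.

The definition also covers the expansion-shrink moves of Schmidt & Alahari (2011). All moves share one limitation: *two variables that have the same label cannot change to two different new labels.*

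> **Algorithm 1** ($\alpha$-expansion)
>
> **Require:** a Potts model and an initial labeling $x$.
> 1. **while** $x$ is not a local optimum **do**
> 2. &emsp;Choose a label $\alpha$ by any rule.
> 3. &emsp;Compute an $\alpha$-expansion $x'$ of $x$ with minimum energy.
> 4. &emsp;If $E(x')<E(x)$, set $x\leftarrow x'$.
> 5. **return** $x$.

The *swap algorithm* is the same with swaps in place of expansions, including in the stopping condition.

We give most variables two *permitted* labels, called true and false, and identify such a variable with its truth value in $\{0,1\}$. The third label is *forbidden* by a large unary cost. A *literal* is a variable or its negation. The label of a literal is the label that makes it hold.

## 3 Theoretical Analysis

Table 1 lists our lower bounds. We first describe the device behind them.

| Moves | Model | Initial labeling | Number of moves |
|---|---|---|---|
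| Expansion | grid, equal weights | worst case | $2^{\Omega(N)}$ |
| Expansion | planar | any constant labeling | $2^{\Omega(N)}$ |
| Expansion | planar | uniformly random | $2^{\Omega(\sqrt N)}$ |
| Expansion | planar, perturbed | worst case | $2^{\Omega(\sqrt N)}$ |
| Swap | degree four | worst case | $2^{\Omega(N)}$ |

*Table 1. Lower bounds for three-label Potts models. The third and fourth hold with high probability.*

### 3.1 A Ring That Turns One Way

A single edge can enforce an implication.

**Lemma 1.** *Let $P,Q$ be literals of distinct variables $u,v$. Suppose that $P$ and $Q$ have the same label, or that $\neg P$ and $\neg Q$ do. Then one can add integer unary terms to $[x_u\ne x_v]$ so that, on permitted labels, the sum is $0$ if $P\Rightarrow Q$ holds and at least $1$ otherwise.*

*Proof.* By contraposition, assume that $P$ and $Q$ have the same label. If their negations have different labels, then $[x_u\ne x_v]=1-PQ$, and adding $P-1$ gives $P(1-Q)$. Otherwise $[x_u\ne x_v]=P+Q-2PQ$, and adding $P-Q$ gives $2P(1-Q)$. ∎

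*Ring $i$* has *tokens* $p_j$ and *gates* $g_j$ for $j\in\mathbb Z_{12}$. Their labels, modulo 3, are:

| | true | false |
|---|---|---|
| $p_j$ | $i+j$ | $i+j+1$ |
| $g_j$ | $i+j-1$ | $i+j+1$ |

We impose the implications

$$p_j\Rightarrow g_j,\qquad p_j\Rightarrow g_{j+1},\qquad p_j\Rightarrow\neg g_{j-1}.\tag{1}$$

Lemma 1 applies to each. In the first, both negations have label $i+j+1$. In the other two, both literals have label $i+j$.

The ring is *at position $j$* if $p_j,g_j,g_{j+1}$ are true and its other variables are false. Every position satisfies (1) and gives the value zero to

$$B_i=1-3\sum_jp_j+\sum_jg_j,$$

which is a sum of unary terms.

**Lemma 2.** *Suppose ring $i$ is at position $j$, and a move leads to permitted labels satisfying (1). Then $B_i\ge0$ after the move, with equality only if the ring is at position $j$ or $j+1$. Advancing from $j$ to $j+1$ is an $(i+j+1)$-expansion.*

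*Proof.* Suppose $p_l$ is true after the move, with $l\notin\{j,j+1\}$. Then $g_l$ is true as well. Both variables had label $i+l+1$, and they have changed to two different labels. No move does this.

By (1), $p_j$ requires $g_j$ and $p_{j+1}$ excludes it. So at most one token is true after the move. If none is, then $B_i\ge1$. If $p_l$ is, then $g_l$ and $g_{l+1}$ are true. Hence $B_i\ge0$, with equality only at position $l$.

Advancing makes $p_j,g_j$ false and $p_{j+1},g_{j+2}$ true. All four receive label $i+j+1$. ∎

A ring that leaves a position must therefore make a full turn to come back. We connect $n$ rings so that each turn of one forces two turns of the next.

### 3.2 Exponential Lower Bounds

Our main result applies to any algorithm that descends by the moves of Definition 1, however it selects them.

**Theorem 1.** *For every $n$ there is a three-label Potts model on a 4-connected grid with $O(1)$ rows and $O(n)$ columns, and a labeling $x^0$, with the following properties. All edge weights are equal, and all coefficients are integers of $O(n)$ bits. Every sequence of moves from $x^0$ to a local optimum whose energy never exceeds $E(x^0)$ has length at least $2^n$.*

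We note three consequences.

1. The worst-case number of moves of Algorithm 1 with three labels is $2^{\Theta(N)}$, since there are only $3^N$ labelings. Integer coefficients of $\Omega(N)$ bits are necessary for this, because each move gains at least one.

2. Three is the smallest possible number of labels. With two, view the energy as a submodular function of the set labeled 1, and let $S^*$ minimize it. After an optimal 1-expansion, the current set $S$ satisfies $E(S)\le E(S\cup S^*)$. Submodularity gives $E(S\cap S^*)\le E(S^*)$, so the next 0-expansion reaches a global optimum.

3. The instance is an ordinary color segmentation problem. Represent the labels by the unit vectors $e_c\in\mathbb R^3$, and give pixel $v$ the color $I_v=\frac12\mathbf 1-\epsilon\theta_v$ for small $\epsilon>0$. Then $\|I_v-e_c\|^2$ equals $2\epsilon\theta_v(c)$ up to a term independent of $c$. Multiplying the edge weight by $2\epsilon$ preserves the dynamics.

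One might hope to avoid the corridor by starting from a constant or random labeling. Neither suffices.

**Theorem 2.** *For all $n,m\ge1$ there is a planar three-label Potts model with $72n(m+1)$ variables on which Algorithm 1, with any rule for choosing labels, needs at least $2^n$ moves. This holds from every constant labeling, and from all but a fraction $72n\,3^{-m}$ of all labelings.*

Taking $m=1$ and $m=n$ gives the second and third rows of Table 1.

Swaps alone cannot turn the rings, so the swap algorithm needs a different instance.

**Theorem 3.** *For every $n\geq1$ there is a three-label Potts model with $10n+2$ variables and maximum degree four, and an initial labeling, from which the swap algorithm needs at least $3^n$ moves with any rule for choosing label pairs.*

### 3.3 Hardness for Arbitrary Algorithms

An algorithm could try to compute a local optimum without following moves. This is as hard as any problem in the class PLS of polynomial local search problems (Johnson et al., 1988).

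**Theorem 4.** *For three-label Potts models on general graphs, finding a labeling that no expansion improves is PLS-complete. The same holds for swaps.*

## 4 Perturbed Energies

The instances above have finely tuned coefficients, so we next ask whether noise removes the difficulty. Given a model with coefficients in $[0,1]$, its *$\sigma$-perturbation* adds independent noise, uniform on $[0,\sigma]$, to every unary cost and edge weight. As usual for local search, the smoothed running time takes the worst initial labeling of the perturbed model.

**Theorem 5.** *For every $n$ there is a planar three-label Potts model with $O(n^2)$ variables and coefficients in $[0,1]$, and a number $\sigma_n\ge1/\mathrm{poly}(n)$, such that the following holds for each $\sigma\in(0,\sigma_n]$. With probability at least $1-2^{-n}$, the $\sigma$-perturbation has a labeling from which every sequence of non-increasing moves to a local optimum has length at least $2^n$.*

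Thus no polynomial in $N$ and $1/\sigma$ bounds the smoothed running time. The initial labeling here depends on the noise. We do not settle the case in which the coefficients are perturbed *and* the initial labeling is chosen independently of them.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 1

We first construct a planar model with $24n$ variables, and then draw it on a grid.

**The energy.** Take rings $1,\dots,n$, and write $p^i_j$ for the tokens of ring $i$. For $i\ge2$ impose

$$p^i_2\Rightarrow p^{i-1}_0,\qquad p^i_4\Rightarrow\neg p^{i-1}_0,\qquad p^i_8\Rightarrow p^{i-1}_0,\qquad p^i_{10}\Rightarrow\neg p^{i-1}_0.\tag{2}$$

In the first and third implications, both literals have label $i-1$. In the other two, both negations have label $i-1$. So Lemma 1 applies. Let $V$ be the sum of the resulting penalties for (1) and (2).

Set $R_i=11(2^i-1)$, and define the *progress* of ring $i$ at position $j\in\{0,\dots,11\}$ by

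$$h_i(j)=j+R_{i-1}\big([j\ge2]+[j\ge8]\big).$$

Then $h_i(0)=0$ and $h_i(11)=R_i$. With $M=1+\sum_{i,j}h_i(j)$ and $\lambda=36nM$, the energy on permitted labels is

$$E=\lambda V+M\sum_iB_i-\sum_{i,j}h_i(j)\,p^i_j.\tag{3}$$

Every edge has weight $\lambda$. Give each forbidden label a cost exceeding the sum of the absolute values of all coefficients in (3). Any labeling that uses one then has $E>0$. All coefficients have $O(n)$ bits.

Call a labeling *legal* if every ring is at some position and (2) holds. Its energy is minus its total progress, so it is at most zero. Let $x^0$ be the legal labeling with every ring at position 1. The next three lemmas show that a descent from $x^0$ stays legal, cannot stop early, and is long.

**Lemma 3.** *If a move from a legal labeling leads to energy at most zero, then the new labeling is legal, and every ring has stayed or advanced by one.*

*Proof.* The new labeling uses no forbidden label. Always $B_i\ge-35$, and the last sum in (3) is at most $M-1$. So $V\ge1$ would give $E\ge36nM-35nM-(M-1)>0$. Hence all implications hold, and Lemma 2 gives $B_i\ge0$ for every $i$. If some $B_i\ge1$, then again $E>0$. Therefore all $B_i$ vanish, and Lemma 2 gives the positions. ∎

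**Lemma 4.** *Consider a legal labeling in which ring $n$ is not at 11. Some expansion advances one or two rings, preserves legality, and increases total progress by at least one.*

*Proof.* Call ring $i$ *free* if it is not at 11, and either $i=n$ or ring $i+1$ is at neither 2 nor 8. Ring $n$ is free. Let $i$ be the smallest free ring and $j$ its position. Advancing it violates no constraint imposed by ring $i+1$, because $j+1\in\{1,\dots,11\}$.

If $i=1$ or $j+1\notin\{2,4,8,10\}$, advance ring $i$ alone.

Otherwise $j$ is odd. Ring $i-1$ is not free, so it must be at 11. If $j+1\in\{4,10\}$, we may again advance ring $i$ alone.

If $j+1\in\{2,8\}$, advance both rings. By Lemma 2, both steps expand the label $i-1$. Ring $i-1$ arrives at 0, which satisfies (2) and imposes nothing on ring $i-2$. Total progress changes by $(1+R_{i-1})-R_{i-1}=1$. ∎

**Lemma 5.** *Consider a sequence of legal labelings starting at $x^0$, in each step of which every ring stays or advances by one. If ring $n$ reaches 11, the sequence has at least $2^n$ steps that change the labeling.*

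*Proof.* Let $S_i$ count the arrivals of ring $i$ at positions 2 and 8. Then $S_n\ge2$.

For $i\ge2$, ring $i-1$ is at 0 at each such arrival. It is away from 0 initially. It is also away from 0 at some time between any two arrivals, since ring $i$ passes through 4 or 10. So ring $i-1$ arrives at 0 at least $S_i$ times. It passes through 2 and 8 on the way each time, giving $S_{i-1}\ge2S_i$. Thus $S_1\ge2^n$, and each step contributes at most one arrival. ∎

Now take a sequence as in the theorem. It stays legal by Lemma 3, ends with ring $n$ at 11 by Lemma 4, and has length at least $2^n$ by Lemma 5.

**The grid.** A ring consists of the two cycles $(p_0,g_1,p_2,\dots,g_{11})$ and $(g_0,p_1,g_2,\dots,p_{11})$, joined by the edges $p_jg_j$. Draw them concentrically, with the first outside and $p_0$ on the left. Place the vertex $p_0^{i-1}$ to the right, and join it around the outside to $p_2,p_4,p_8,p_{10}$. This is a plane drawing of a fixed graph on 25 vertices, with $p_0^i$ and $p_0^{i-1}$ on the outer face. The model is a chain of these blocks, and is therefore planar.

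Enclose the drawing in a rectangle. Assign each half of an edge to its endpoint, and extend $p_0^i$ and $p_0^{i-1}$ to the midpoints of the left and right sides. A sufficiently fine discretization gives a tile of constant size. In it, the variables are disjoint connected sets of pixels, two sets touch exactly when their variables are adjacent, and only the two midpoints are used on the boundary. Place $n$ tiles side by side, omitting the extra vertex in the tile of ring 1.

Give every grid edge weight $\lambda$, and choose the unary costs as follows.

- The pixels of a variable inherit its permitted labels. An edge between two of them costs $\lambda$ if they disagree.
- An edge between pixels of different variables receives $\lambda$ times the unary terms of Lemma 1 for their implication.
- Unused pixels permit only label 0. An edge from one of them to a used pixel $v$ costs $\lambda[x_v\ne0]$, which we cancel with a unary term at $v$.
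- The last two sums in (3) are charged to one pixel of each variable. Forbidden labels are priced as before.

A disagreement within a variable now forces $E>0$, by the calculation in Lemma 3. Labelings of energy at most zero therefore correspond to those of the planar model, with the same energies and the same moves. This proves the theorem. ∎

### 5.2 Proof of Theorem 2

Let $E$ and $x^0$ be as in the planar model, and choose $\Lambda>\max E-\min E$. We take three disjoint copies of this model, one for each label $\gamma$, and modify copy $\gamma$ as follows.

Let $a_v=x^0_v$ if $x^0_v\ne\gamma$, and otherwise let $a_v$ be the forbidden label of $v$. In both cases $a_v\ne\gamma$. Attach $m$ leaves to $v$ by edges of weight $\Lambda$, and add $\Lambda[x_v=\gamma]$ to the energy for each leaf. A leaf has unary cost $0$ for $\gamma$, $2\Lambda$ for $a_v$, and $4\Lambda$ for the remaining label. Three facts follow.

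- In an optimal expansion, each leaf takes the available label of smaller unary cost.
- A leaf labeled $\gamma$ contributes the constant $\Lambda$, whatever $x_v$ is.
- A leaf labeled $a_v$ favors $x_v=a_v$ over both other labels by at least $\Lambda$.

Each iteration of Algorithm 1 produces an optimal expansion on every copy, including iterations that change nothing. We may assume that all three labels are tried, by appending such iterations at the end. Let $\gamma$ be the label whose first trial comes last, and consider copy $\gamma$. Suppose that initially every $v$ has a leaf not labeled $\gamma$.

After the first $a_v$-expansion, all leaves of $v$ have label $a_v$ or $\gamma$, and at least one has $a_v$. By the choice of $\Lambda$, this expansion also sets $x_v=a_v$. These labels persist until $\gamma$ is tried. Just before that trial, therefore, $x_v=a_v$ for every $v$.

The $\gamma$-expansion sends all leaves to $\gamma$, where they remain. On the original variables it produces a minimizer $x^1$ of $E$ among the $\gamma$-expansions of $a$. One of these is $x^0$, so $E(x^1)\le E(x^0)$ and $x^1$ uses no forbidden label. Hence $x^1$ is itself a $\gamma$-expansion of $x^0$. The rest of the run does not increase $E$ and ends at a local optimum of $E$. Lemmas 3–5 give at least $2^n$ moves.

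For a uniformly random start, the condition on leaves fails in some copy with probability at most $72n\,3^{-m}$. For the constant start $c$, prepend a $c$-expansion, which changes nothing. Then $\gamma\ne c$, and the condition holds. ∎

### 5.3 Proof of Theorem 3

This proof and the next use three labels to simulate repulsion, as the NP-hardness proof of Dahlhaus et al. (1994) does.

**Lemma 6.** *Let $G$ be a quadratic polynomial in Boolean variables whose products have nonnegative coefficients. Suppose the variables are colored by $\mathbb Z_3$ so that each product joins different colors. Then $G$ is the energy of a three-label Potts model on its permitted labels. Swaps between permitted labelings are exactly the flips of sets of variables of one color.*

*Proof.* Give color $c$ the true label $c$ and the false label $c+1$. If $u$ has color $c+1$ and $v$ has color $c$, their labels agree only when $u=1$ and $v=0$. Hence $uv=[x_u\ne x_v]+u-1$. Each pair of labels is the permitted pair of exactly one color, which gives the claim about swaps. ∎

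We price forbidden labels so high that replacing one by a permitted label always lowers the energy, and any labeling that uses one is worse than every labeling that does not.

The following graph stretches the gadget of Michel & Scott (2023) so that Lemma 6 applies. For $1\le i\le n$, *level $i$* is a path $v^i_1,\dots,v^i_{10}$ with successive weights

$$10^i\cdot(9,7,7,6,4,4,3,1,1).$$

Level 0 is a single edge $v^0_1v^0_{10}$ of weight 5. *Call edges* of weight $10^i$ join $v^i_2,v^i_5,v^i_8$ to $v^{i-1}_1$. *Return edges* of weight 1 join $v^i_3,v^i_6,v^i_9$ to $v^{i-1}_{10}$.

An edge is *bad* if its Boolean endpoints agree. Let $G$ be the total weight of bad edges plus $10^{n+1}v^n_1$. Since $[u=v]=1-u-v+2uv$, Lemma 6 applies with $v^i_k$ colored $k\bmod3$.

No single flip leaves $G$ unchanged. Flipping $v^n_1$ is an improvement exactly when $v^n_1=1$. For the other vertices, a flip is an improvement exactly in these cases:

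- for $v_1$, when at least two of its call edges are bad;
- for $v_3,v_6,v_9$, when at least two of the vertex's three edges are bad;
- for any other vertex, when the edge to its predecessor on the path is bad.

Record a triple of edges by writing 1 for bad. A level is *at rest* if none of its path edges is bad and, for $i\ge1$, both triples leading down from it are $010$. We start from $v^i_k=k\bmod2$, where all levels are at rest.

Suppose that levels $0,\dots,i$ are at rest and $v^i_1$ flips. We claim that exactly one of their other vertices can improve at each moment, until $v^i_{10}$ flips. At that point they are at rest again, and $v^0_{10}$ has flipped $3^i$ times.

This is immediate for $i=0$. For $i\ge1$, a bad edge travels along the path. When $v_2$ flips, two call edges become bad, so level $i-1$ runs, by induction. Meanwhile $v_3$ has only one bad edge and waits. The last flip of level $i-1$ makes its return edge bad, and $v_3,v_4,v_5$ flip in turn. The same happens at $v_5,v_6$ and at $v_8,v_9$. The triples evolve as follows.

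| Run of level $i-1$ | Call edges | Return edges |
|---|---|---|
| first | $010\to110\to001$ | $010\to101\to001$ |
| second | $001\to011\to100$ | $001\to110\to100$ |
| third | $100\to101\to010$ | $100\to011\to010$ |

Those of $v_3,v_6,v_9$ that are away from the traveling edge have at most one bad edge and cannot improve. Finally $v_{10}$ flips, which proves the claim.

Thus the whole graph has a unique improving flip at each of at least $3^n$ steps. Variables of one color do not interact, so an optimal swap flips exactly the improving variables of its color. Every accepted swap therefore performs one of these steps. ∎

### 5.4 Proof of Theorem 4

Both problems lie in PLS, because the best expansion and the best swap can be found by minimum cuts (Boykov et al., 2001). A change to one variable is both an expansion and a swap. By Lemma 6, it suffices to prove that minimizing its polynomials locally, under single flips, is PLS-hard.

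We reduce from finding a cut, in a graph with positive integer weights, that no move of one vertex enlarges. This problem is PLS-complete (Schäffer & Yannakakis, 1991). For $y\in\{0,1\}^r$ write

$$F(y)=-2\,\mathrm{cut}(y)+\sum_uy_u=\sum_uc_uy_u+\sum_{uv}w_{uv}y_uy_v .$$

The weights $w_{uv}$ are positive integers, and each $\psi_u=c_u+\sum_vw_{uv}y_v$ is odd. Cut values are integers, so a local minimum of $F$ is a locally maximal cut.

Add variables $s_u,t_u$ for each vertex, and $a_e,b_e$ for each edge $e=uv$ with $u<v$. With $\epsilon=1/(10\sum_ew_e)$, define

$$\begin{aligned}G={}&\sum_uc_uy_u+\sum_{e=uv}w_e\,(y_ua_e+a_eb_e+b_ey_v-a_e-b_e)\\&+\epsilon\sum_us_u\psi_u+\epsilon^2\sum_u[s_u=t_u]+\epsilon^3\sum_{e=uv}\big([a_e=s_u]+[b_e=t_u]\big).\end{aligned}$$

Color the variables $y$ with 0, the variables $a,t$ with 1, and the variables $b,s$ with 2. Lemma 6 applies, and $\epsilon^{-3}G$ has integer coefficients of polynomial length.

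Consider a local minimum of $G$. The $\epsilon$ term decides flips of $s_u$, and the $\epsilon^2$ term decides flips of $t_u$. Hence $s_u=[\psi_u<0]$ and $t_u=1-s_u$. In particular, flipping $y_u$ improves $F$ exactly when $y_u\ne s_u$.

Next, for each edge $e=uv$ with $u<v$,

$$y_u=y_v\quad\text{implies}\quad(a_e,b_e)=(1-s_u,\;s_u).\tag{4}$$

Indeed, the term multiplied by $w_e$ is then $a_eb_e$ or $(1-a_e)(1-b_e)-1$. It is minimized at $(0,1)$, at $(1,0)$, and at one of the two other pairs. The $\epsilon^3$ term measures Hamming distance to the pair in (4). From any other pair, some flip reduces this distance without increasing the $w_e$ term. This proves (4).

Suppose that $y$ is not a local minimum of $F$, and let $u$ be the smallest vertex with $y_u\ne s_u$. For an edge $e$ joining $u$ to $v$, let $z_e=a_e$ if $u<v$ and $z_e=b_e$ otherwise. The coefficient of $y_u$ in the first line of $G$ is $c_u+\sum_{e\ni u}w_ez_e$.

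Whenever $y_v=y_u$, we have $z_e=y_v$ by (4). For $u<v$ this is because $1-s_u=y_u$, and for $v<u$ it is because $s_v=y_v$. So if $y_u=0$, then $z_e\le y_v$ on every edge at $u$, and the coefficient is at most $\psi_u\le-1$. If $y_u=1$, then $z_e\ge y_v$ on every such edge, and the coefficient is at least $\psi_u\ge1$.

Flipping $y_u$ therefore lowers the first line of $G$ by at least 1 and raises the second by at most $1/10$. This is a contradiction, so $y$ is a locally maximal cut. ∎

### 5.5 Proof of Theorem 5

We use the following result on random subset sums.

**Lemma 7** (Lueker, 1998). *There is a constant $C$ with the following property. Let $\eta\in(0,1/2)$, and draw at least $C\log(1/\eta)$ independent numbers uniformly from $[-1,1]$. With probability at least $1-\eta$, every point of $[-1/2,1/2]$ is within $\eta$ of a subset sum of these numbers.*

Start from the $n$ rings with energy $36nV+\sum_iB_i$. We omit the progress term and rebuild it from the noise.

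**Switches.** Let $c,d,e$ be the three labels in some order. A *switch* is a path of three variables with two states: *on*, labeled $(c,c,d)$, and *off*, labeled $(d,e,e)$. Each variable permits only the two labels it takes here. Passing between the states, in either direction, sends two equal labels to different new labels. No move can do so.

Each edge of the switch joins literals $P,Q$ that have the same label and whose negations have different labels. Since

$$2[x_u\ne x_v]+P+Q-2=[P\ne Q],$$

we can add to $V$ a penalty for each of the two edges. These penalties both vanish exactly in the two states.

To attach a switch to a token $p$, let $d$ be the forbidden label of $p$, and join the first variable to $p$ by an edge of weight zero. After perturbation this edge has a weight $\xi$ uniform on $[0,\sigma]$. When the switch is off, the edge contributes a constant. When it is on, the edge contributes $\xi p$ if $c$ is the false label of $p$, and $\xi-\xi p$ if $c$ is the true label. Choose $c$ by a fair coin, so that the coefficient of $p$ is uniform on $[-\sigma,\sigma]$.

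Set $\eta=2^{-n}/(2000n)$, and attach 34 groups of $\lceil C\log(1/\eta)\rceil$ switches to every token. The graph is planar and has $O(n^2)$ variables. By Lemma 7 and a union bound over $408n$ groups, the following holds with probability at least $1-2^{-n}$:

> (∗) At every token, each number in $[-17\sigma,17\sigma]$ is within $34\eta\sigma$ of a subset sum of its switch coefficients.

Fix an outcome of the coins for which this probability, now over the noise alone, is still at least $1-2^{-n}$. By scaling, the choice does not depend on $\sigma$.

**Descents stay legal.** Legality now also requires each switch to be on or off. Price the forbidden labels as in Section 5.1. The unperturbed coefficients are then integers of polynomial size. The unperturbed energy is zero on legal labelings. By the proof of Lemma 3, it is at least one on every illegal labeling that is one move from a legal one.

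Take $\sigma$ at most $1/(2T)$, where $T$ is the total number of variables and edges. Noise adds between $0$ and $1/2$ to every energy. So a non-increasing move from a legal labeling remains legal. It changes no switch, and it advances each ring by at most one.

**Descents cannot stop early.** On legal labelings, the noise on the variables and edges of (1) and (2) contributes

$$\text{constant}+\sum_{i,j}\nu_{ij}\,p^i_j,\qquad|\nu_{ij}|\le16\sigma .$$

To see this, recall from Lemma 1 that an edge whose implication holds has $[x_u\ne x_v]$ equal to $1-P$ or $Q-P$. Its noise is therefore affine in its endpoints, with slopes at most $\sigma$ in absolute value. The same holds for unary noise. Tokens have degree at most 7 in this part of the graph and gates have degree 3, giving total slopes at most $8\sigma$ and $4\sigma$. Substituting $g_j=p_{j-1}+p_j$ yields the bound.

Let $\tau=\sigma/R_n$. Then $|\nu_{ij}+\tau h_i(j)|\le17\sigma$ and $34\eta\sigma\le\tau/5$. By (∗), we can set the switches so that the total coefficient of every $p^i_j$ is within $\tau/5$ of $-\tau h_i(j)$. Start with these settings and with all rings at position 1. The noise inside the switches stays constant throughout the descent.

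Whenever ring $n$ is not at 11, Lemma 4 gives an expansion that changes at most four tokens and gains at least one unit of progress. It lowers the perturbed energy by at least $\tau-4\tau/5>0$. So the descent must bring ring $n$ to 11, which takes at least $2^n$ moves by Lemma 5.

Finally, shift the unperturbed unary costs to be nonnegative and divide the model by its largest coefficient. This puts all coefficients in $[0,1]$ and reduces the allowed $\sigma$ by a polynomial factor. ∎
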